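\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,enumerate,amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\one}{{\bf 1}}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\medskip}
\newcommand{\subsect}[1]{\medskip\noindent{\it #1}\par\nopagebreak\medskip}
\newcommand{\head}[1]{\medskip\noindent{\sc #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Supervised classification of diffusion paths: Consistency of nearest neighbors without continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$-nearest neighbors ($k$-NN) classifier, with the supremum distance, when the two populations are diffusion processes with a common diffusion coefficient. The regression function then involves a stochastic integral and may be discontinuous at every path.

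First, we prove consistency for measurable drifts and arbitrary initial laws, whenever a change of coordinates makes the noise additive. This covers all scalar diffusions with positive Lipschitz diffusion coefficient and locally bounded drifts.

Second, we prove consistency for uniformly elliptic diffusions with $C^1$ coefficients in any dimension, under a continuity condition on the initial laws. Both results come from showing that stochastic integrals are approximately continuous, in probability, at a typical path.

\medskip\noindent
{\it Key words and phrases}. Supervised classification, functional data, nearest neighbors, diffusion processes, Besicovitch condition.

\noindent
{\it AMS subject classification}. Primary 62H30; secondary 62G20, 60J60.
\end{abstract}

\sect{1. Introduction}

\subsect{1.1 Some background on nearest neighbors for functional data}

Let $X$ be a random element of a separable metric space $({\cal F},D)$ and let $Y\in\{0,1\}$ be its label. Write $\mu_i$ for the law of $X|Y=i$, $P_X$ for the law of $X$, $p=P\{Y=0\}\in(0,1)$ and $\eta(x)=E(Y|X=x)$. The smallest classification error $L^*$ is attained by the rule $\one_{\{\eta>1/2\}}$. Given $n$ independent copies of $(X,Y)$, the $k$-NN classifier replaces $\eta(x)$ by the average $\eta_n(x)$ of the labels of the $k$ observations closest to $x$. Distance ties are broken with independent uniform variables. We call the classifier {\it weakly consistent} if its conditional error $L_n$ satisfies $E(L_n)\to L^*$ whenever $k\to\infty$ and $k/n\to0$.

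In $\R^d$ this always holds (Stone 1977). In infinite dimension it may fail. C\'erou and Guyader (2006) gave a sufficient condition, the {\it Besicovitch condition}: the average of $\eta$ over the closed ball $B(x,r)$ should tend to $\eta(x)$ as $r\to0$. They stated it with convergence in probability. This is not enough, because the distance to the $k$-th neighbor depends on $x$, and their theorem needs almost sure convergence; see Pestov (2026).

The condition cannot be taken for granted even when $X$ is Gaussian (Preiss et al.\ 2021). Wang et al.\ (2026) show that a Gaussian measure on a Hilbert space satisfies it for every $\eta$ only if its covariance eigenvalues decay geometrically, which excludes Brownian motion in $L^2$. Gy\"orfi et al.\ (2026) give other distributional conditions for consistency, and ask how to verify them for functional predictors.

For concrete models the usual argument is that a continuous $\eta$ fulfills the Besicovitch condition. In this way Ba\'{\i}llo and Cuevas (2008) proved consistency in the supremum norm for Gaussian processes with smooth triangular covariances $u(\min(s,t))\,v(\max(s,t))$; see also Ba\'{\i}llo et al.\ (2011). Their likelihood ratio contains a stochastic integral, which an integration by parts turns into a continuous functional.

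\subsect{1.2 The purpose and structure of this paper}

Those processes are scalar diffusions with linear drift. We show that neither Gaussianity nor the continuity of $\eta$ is needed: the $k$-NN classifier is consistent for general diffusions that differ in their drifts. This is a standard nonparametric model for classifying curves, for which specific rules have been designed (Cadre 2013, Denis et al.\ 2024). There are also rules that are consistent in every separable metric space (Hanneke et al.\ 2021). Our concern is the plain $k$-NN rule. We know of no earlier consistency result for it, with the supremum distance, in a diffusion model where $\eta$ is not almost everywhere continuous.

The problem is to show that a stochastic integral takes nearly the same value on a path and on most paths of a thin tube around it. When the center of the tube is {\it smooth}, this is the approximate continuity behind the support theorem and the Onsager--Machlup functional (Stroock and Varadhan 1972, Ikeda and Watanabe 1989, Friz et al.\ 2006). But smooth paths have probability zero, and our center is a typical path. The logarithmic size of such randomly centered balls was found by Dereich and Lifshits (2005). We need ratios of their probabilities up to a factor $1+o(1)$.

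A path confined to a tube of radius $\delta$ acquires a drift of order $1/\delta$. Hence each of the $\delta^{-2}$ time intervals of length $\delta^2$ may change the integral by an amount of order $\delta$, and these changes must be shown to cancel. We prove that Brownian motion in a convex tube mixes at a rate that does not depend on how rough the tube is. The cancellation then comes from reflection and time reversal.

Section 2 contains a consistency criterion, the main theorem and its applications. The two estimates on which the theorem rests are proved in Section 3.

\sect{2. On the consistency of the $k$-NN classifier for diffusions}

\subsect{2.1 A criterion in terms of Radon--Nikodym derivatives}

Let $\mu_0,\mu_1$ have densities $\ell_0,\ell_1$ with respect to a probability measure $\mu$. Let $Z$ have law $\mu$ and put $Q_r=\mu(\,\cdot\,|B(Z,r))$. We write $QU$ for the integral of $U$ with respect to $Q$, and $Q(U;A)$ for $Q(U\one_A)$. Consider the following assumptions.
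\begin{description}
\item[(UB) Uniform Besicovitch condition:] for every $K>1$ and $i=0,1$,
$$\sup_{\delta\le r\le K\delta}Q_r|\ell_i-\ell_i(Z)|\to0\quad\mbox{in probability as }\delta\to0.$$
\item[(SB) Small ball condition:] the variable $-r^2\log\mu(B(Z,r))$ and its reciprocal are bounded in probability as $r\to0$.
\end{description}

\head{Theorem 1:} {\em Under {\bf (UB)} and {\bf (SB)}, $E|\eta_n(X)-\eta(X)|\to0$ whenever $k\to\infty$ and $k/n\to0$. In particular, the $k$-NN classifier is weakly consistent.}

\head{Proof:} The law $P_X$ has density $\ell=p\ell_0+(1-p)\ell_1$, so both conditions hold with $X$ in place of $Z$. Also $\ell(X)>0$ a.s.\ and
$|\eta-\eta(X)|\,\ell\le|\ell_1-\ell_1(X)|+|\ell-\ell(X)|$.
Therefore, in probability, $P_X(B(X,r))/\mu(B(X,r))\to\ell(X)$ and
\begin{equation}\label{bc}
\sup_{\delta\le r\le K\delta}\frac1{P_X(B(X,r))}\int_{B(X,r)}|\eta-\eta(X)|\,dP_X\to0 .
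\end{equation}
Given $\epsilon>0$, choose $0<c<C$ such that, for each small $r$, we have $e^{-C/r^2}\le P_X(B(X,r))\le e^{-c/r^2}$ with probability at least $1-\epsilon$. Take $\delta^2=c/(2\log(n/k))$ and $K^2=4C/c$. With probability at least $1-2\epsilon$,
$$P_X(B(X,\delta))\le(k/n)^2\quad\mbox{and}\quad P_X(B(X,K\delta))\ge(k/n)^{1/2}.$$
By the Markov and Chebyshev inequalities, the distance $r_n$ from $X$ to its $(k+1)$-th neighbor lies in $(\delta,K\delta]$ with probability at least $1-2\epsilon-o(1)$.

Condition on $X$, $r_n$ and the tie-breaking variable of that neighbor. The $k$ nearest observations, in random order, are then independent. Their law is a mixture of $P_X$ conditioned on the open ball and on the closed ball of radius $r_n$. The supremum in (\ref{bc}) controls both averages, so $E|\eta_n(X)-\eta(X)|\le k^{-1/2}+2\epsilon+o(1)$. Finally, $E(L_n)-L^*\le2E|\eta_n(X)-\eta(X)|$ (Devroye et al.\ 1996, Th.\ 2.2). \fin

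\subsect{2.2 The main result}

Let $W$ be a standard Brownian motion in $\R^d$. By a solution of an equation with drift $b_i$ we mean a weak solution on $[0,1]$ along which $\int_0^1|b_i|^2dt<\infty$ a.s. The initial laws are denoted by $\nu_0,\nu_1$, and we put $\nu=p\nu_0+(1-p)\nu_1$ and $g_i=d\nu_i/d\nu$. The first part of the theorem allows very irregular drifts. The second allows a general diffusion matrix.

\head{Theorem 2:} {\em Let $({\cal F},D)=(C([0,1],\R^d),\|\;\|_\infty)$. The $k$-NN classifier is weakly consistent in each of the following cases.
\begin{enumerate}[{\bf a)}]
\item $X_t=\psi(t,\tilde X_t)$ where, given $Y=i$,
$$d\tilde X_t=b_i(t,\tilde X_t)\,dt+dW_t,\qquad\tilde X_0\sim\nu_i .$$
The $\nu_i$ are arbitrary. The $b_i$ are Borel and belong to $L^q$ on bounded subsets of $[0,1]\times\R^d$, for some $q>d+2$. The map $\psi$ is continuous and one-to-one in $x$. Its Jacobian $\nabla_x\psi$ is invertible, continuous, and locally Lipschitz in $x$ uniformly in $t$.
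\item Given $Y=i$,
$$dX_t=b_i(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\sim\nu_i .$$
The coefficients are of class $C^1$. The matrix $\sigma$, its inverse and its first derivatives are bounded. The $g_i$ are continuous $\nu$-a.e.\ (for instance, $\nu_0=\nu_1$).
\end{enumerate}}

We first put both cases in a common form. Set $\sigma={\rm Id}$ in (a) and $\psi(t,x)=x$ in (b). In (a), classifying $X$ is the same as classifying $\tilde X$ with the distance $\sup_t|\psi(t,x_t)-\psi(t,y_t)|$, and we do so. Let $\mu$ be the law of the solution of $dZ=\sigma(t,Z)\,dW$, $Z_0\sim\nu$. Write
$$I_f(y)=\int_0^1f(t,y_t)\cdot dy_t$$
for the It\^o integral. By Girsanov's theorem (Liptser and Shiryaev 2001, Ch.\ 7),
\begin{equation}\label{gir}
\ell_i(y)=g_i(y_0)\exp\Big\{I_{f_i}(y)-\frac12\int_0^1|\sigma^{-1}b_i|^2(t,y_t)\,dt\Big\},\qquad f_i=(\sigma\sigma')^{-1}b_i .
\end{equation}

The ball $B(x,r)$ consists of the paths $y$ with $y_t-x_t\in S(t,x_t,r)$ for all rational $t$, where
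$$S(t,x,r)=\{w:|\psi(t,x+w)-\psi(t,x)|\le r\}.$$
Fix $R$, let $|x|\le R$ and let $r$ be small. By injectivity and the inverse function theorem, $|w|\le Cr$ on this set. Hence, with $\Lambda=\nabla_x\psi$,
\begin{equation}\label{sand}
\{w:|\Lambda(t,x)w|\le r-Cr^2\}\subset S(t,x,r)\subset\{w:|\Lambda(t,x)w|\le r+Cr^2\}.
\end{equation}
The set is also convex (cf.\ Polyak 2001). Indeed, for two of its points $w,w'$, the midpoint of their images is within $r-|w-w'|^2/(Cr)$ of $\psi(t,x)$, and it differs from the image of their midpoint by at most $C|w-w'|^2$.

For $|x|>R$ we redefine $\Lambda(t,x)=\Lambda(t,Rx/|x|)$ and $S(t,x,r)=\{w:|\Lambda(t,x)w|\le r\}$. Then (\ref{sand}) holds for all $x$. Moreover, $\Lambda$ and $\Lambda^{-1}$ are bounded, and $\Lambda$ is uniformly continuous and Lipschitz in $x$. We also cut off the $b_i$ smoothly outside $\{|x|\le R+1\}$. These changes have no effect on the event $\|Z\|_\infty\le R$. Since $R$ is arbitrary, it suffices to check {\bf (UB)} and {\bf (SB)} after making them. By enlarging $K$, we may also assume that $T=\delta^{-2}$ is an integer. In the next two statements $r$ ranges over $[\delta,K\delta]$ and $\delta\to0$.

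\head{Proposition 1:} {\em In both cases {\bf (SB)} holds. If $f$ is $C^1$ with bounded support and $\theta>0$, then $\sup_rQ_r\exp(\theta|I_f-I_f(Z)|)\to1$ in probability.}

\head{Proposition 2:} {\em In case (a), let $f\in L^q$ have bounded support. There are random variables $M_\delta\ge0$ with $EM_\delta\le C\|f\|_q$, where $C$ does not depend on $f$ or $\delta$, with the following property. For each $\lambda\in\R$, with probability tending to one,
$$\sup_rQ_re^{\lambda I_f}\le\exp(|\lambda|M_\delta+\lambda^2M_\delta^2),\qquad\sup_rQ_r\int_0^1|f(t,y_t)|^2dt\le M_\delta^2 .$$
Also, $\sup_rQ_r|g(y_0)-g(Z_0)|\to0$ in probability for every bounded Borel $g$.}

\head{Proof of Theorem 2:} By Theorem 1 only {\bf (UB)} remains. Call a functional $U$ {\it stable} if $\sup_rQ_r\min(1,|U-U(Z)|)\to0$ in probability. The $g_i$ are bounded, so $\ell_i^2\le Ce^{2I_{f_i}}$. Thus $\sup_rQ_r\ell_i^2$ is bounded in probability, by Proposition 2 in case (a) and Proposition 1 in case (b). It is therefore enough to show that $g_i(y_0)$ and the two integrals in (\ref{gir}) are stable.

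{\bf a)} The first is stable by Proposition 2. Write $f_i=f^\circ+f$, with $f^\circ$ smooth, both of bounded support, and $\|f\|_q\le\epsilon^2$. The functionals $I_{f^\circ}$ and $\int|f^\circ|^2dt$ are stable, by Proposition 1 and by continuity. Apply Proposition 2 to $f$ with $\lambda=\pm1/\epsilon$. With probability at least $1-C\epsilon-o(1)$ we have $M_\delta\le\epsilon$ and, for all $r$,
$$Q_r\{|I_f|>\sqrt\epsilon\}\le2e^{2-1/\sqrt\epsilon},\qquad Q_r\int_0^1|f(t,y_t)|^2dt\le\epsilon^2 .$$
Since $q>d+2$, H\"older's inequality applied to the heat kernel gives $EI_f(Z)^2=E\int|f(t,Z_t)|^2dt\le C\epsilon^4$. Letting $\epsilon\to0$ shows that $I_{f_i}$ and $(\int|f_i|^2dt)^{1/2}$ are stable.

{\bf b)} The stochastic integral is stable by Proposition 1, and the other two functionals by continuity. \fin

\head{Remark 1 (Application to scalar diffusions).} Let $dX=\beta_i(t,X)\,dt+\sigma(t,X)\,dW$ in $\R$, with $\sigma$ positive and Lipschitz, and $\beta_i$ Borel and locally bounded. Put $\Phi(t,x)=\int_0^xdz/\sigma(t,z)$. By the It\^o--Krylov formula, $\Phi(t,X_t)$ has unit diffusion coefficient and the locally bounded drift $\partial_t\Phi+\beta_i/\sigma-\partial_x\sigma/2$. So Theorem 2(a) applies, with $\psi(t,\cdot)$ the inverse of $\Phi(t,\cdot)$, for all initial laws.

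\head{Remark 2 (On triangular covariance functions).} The processes in Theorem 2 of Ba\'{\i}llo and Cuevas (2008), with means $m_i$, are the case
$$\beta_i(t,x)=m_i'+(x-m_i)v_i'/v_i,\qquad\sigma^2=u_i'v_i-u_iv_i'$$
of Remark 1. Their condition $u_0'v_0-u_0v_0'=u_1'v_1-u_1v_1'$ says that $\sigma$ is common to both populations.

\head{Remark 3 (A nowhere continuous regression function).} Take $d=2$, $\sigma={\rm Id}$, $X_0=0$ and $b_0(x)=-b_1(x)=(-x_2,x_1)$. Then $\log(\ell_0/\ell_1)$ is a multiple of L\'evy's area. By the support theorem, $\eta$ has essential infimum $0$ and essential supremum $1$ on every ball of positive probability. The $k$-NN classifier is nevertheless consistent.

\head{Remark 4 (On tube probabilities and the moving window rule).} Condition {\bf (UB)} gives $\mu_i(B(Z,r))/\mu(B(Z,r))\to\ell_i(Z)$ in probability. So at a typical path the Onsager--Machlup type limit is the Girsanov density. Also, (\ref{bc}) shows that the moving window rule is consistent if its radius satisfies $h_n\to0$ and $h_n^2\log n\to\infty$, since then $nP_X(B(X,h_n))\to\infty$ in probability.

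\head{Remark 5 (On the scope of the result).} We do not treat different diffusion coefficients, path-dependent drifts or the $L^2$ distance. Nor do we cover measurable drifts together with a diffusion matrix that cannot be reduced as in (a).

\sect{3. Some estimates for diffusions in thin tubes}

We rescale time by $\delta^{-2}$ and space by $\delta^{-1}$, keeping the same names. Time now runs over $[0,T]$ and $r\in[1,K]$. The field $f$ becomes $\delta f(\delta^2t,\delta x)$, while $\sigma$ and $\Lambda$ are evaluated at $(\delta^2t,\delta x)$. The error in (\ref{sand}) becomes $C\delta$. The symbol $\|f\|_q$ keeps its original meaning.

From now on $W$ is the Brownian motion driving $Z$, started at $Z_0$ and extended to all real times. Thus $W=Z$ in case (a). The interval $[j,j+1]$ is called {\it block} $j$. Constants $C$ may depend on the model, $R$ and $K$, and $\delta$ is always small.

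\subsect{3.1 Brownian motion in a convex tube}

Choose $c_0,C_0>0$ so that all the ellipsoids $\{w:|\Lambda(t,x)\sigma(t,x)w|\le s\}$, $1/2\le s\le2K$, lie between the centered balls of radii $6c_0$ and $C_0$. A {\it tube} on an interval $[u,v]$ with integer ends is a sequence of constraints
$$\K_j=\{y:y_t-W_t\in S_{j,t}\mbox{ for all rational }t\in[j,j+1]\},\qquad u\le j<v,$$
where the {\it sections} $S_{j,t}$ are closed convex sets between those two balls. Here $W$ is regarded as a fixed path.

A {\it tube measure} is obtained by starting a Brownian motion $y$ at time $u$ from a locally finite measure $\gamma$, weighting it by $h(y_v)\prod_j\one_{\K_j}(y)$ with $h\ge0$ bounded, and normalizing. It is {\it flat} if $\gamma$ is Lebesgue measure and $h=1$. The restriction of a tube measure to a subinterval is a tube measure. The time reversal of a flat measure is flat. In case (a), $Q_r$ is a tube measure.

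We use two classical facts. Marginals of log-concave functions are log-concave (Pr\'ekopa 1973). Under a density $e^{-V}$ on a convex set with $\nabla^2V\ge a\,{\rm Id}$, a function with Lipschitz constant $L$ has variance at most $L^2/a$ (Brascamp and Lieb 1976).

Let $\phi_t$ be the heat kernel. Let $\pi_j(x,z)$ be $\phi_1(z-x)$ times the probability that the Brownian bridge from $x$ to $z$ on block $j$ belongs to $\K_j$.

\head{Lemma 1:} {\em $\pi_j(x,z)\,\pi_j(x',z')\le e^{|x-x'||z-z'|}\,\pi_j(x,z')\,\pi_j(x',z)$.}

\head{Proof:} By monotone convergence it suffices to impose the constraints on a grid of step $\epsilon=1/N!$. Those at the endpoints affect both sides equally. Let $G_n(x,z)$ be the kernel for $n$ steps, constrained at the intermediate times. It equals $\phi_{n\epsilon}(z-x)$ times a bridge probability, which is log-concave by Pr\'ekopa's theorem. Hence $-\nabla_z^2\log G_n\ge{\rm Id}/(n\epsilon)$. We claim that
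$$\|\nabla_x\nabla_z\log G_n\|\le1/(n\epsilon).$$
This is clear for $n=1$. Next, $G_{n+1}(x,z)=\int_SG_n(x,w)\phi_\epsilon(z-w)\,dw$ for a convex set $S$. Therefore
$$\nabla_x\nabla_z\log G_{n+1}={\rm Cov}\big(\nabla_x\log G_n(x,w),\,w/\epsilon\big),$$
where $w$ has density proportional to the integrand. The two functions of $w$ have Lipschitz constants $1/(n\epsilon)$ and $1/\epsilon$, and the Brascamp--Lieb bound applies with $a=(n+1)/(n\epsilon)$. So the covariance has norm at most $1/((n+1)\epsilon)$, which proves the claim. Take $n\epsilon=1$ and integrate over the segments $[x,x']$ and $[z,z']$. \fin

\head{Lemma 2:} {\em There is $\rho<1$ such that the following hold for every tube measure $Q$ on $[u,v]$ and integers $a,b$.
\begin{enumerate}[(i)]
\item If $U,V\ge0$ depend on the path on $[u,a]$ and $[b,v]$, with $a<b$, then $Q(UV)=\exp\{O(\rho^{b-a})\}\,QU\,QV$.
\item If $Q'$ has the same tube and $U\ge0$ depends on $[a,b]$, with $u<a\le b<v$, then $QU=\exp\{O(\rho^{a-u}+\rho^{v-b})\}\,Q'U$. One may allow $a=u$ if $Q$ and $Q'$ have the same $\gamma$, and $b=v$ if they have the same $h$.
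\item If $\xi_j$ depends on block $j$ and $Qe^{|\xi_j|/s_j}\le2$, then
$$\log Q\exp\Big\{\lambda\sum_j(\xi_j-Q\xi_j)\Big\}\le C\lambda^2\sum_js_j^2\qquad\mbox{for }|\lambda|\max_js_j\le1/C .$$
\end{enumerate}}

\head{Proof:} (i) Under $Q$ the path is Markov. Its transition density over block $j$ is proportional to $\pi_j(x,z)h_{j+1}(z)$ for some function $h_{j+1}$. Multiply the inequality of Lemma 1 by $h_{j+1}(z)h_{j+1}(z')$ and integrate in $z'$. We find that the transition laws from any two states are within a factor $L=e^{4C_0^2}$ of each other. Thus $Q(V|y_j=x)$ is within a factor $L$ of $QV$ for $j<b$. Its oscillation in $x$ contracts by $\rho=1-1/L$ at each step backwards. This gives (i).

(ii) Let $\bar Q$ be the tube measure built from $\gamma+\gamma'$ and $h+h'$. Both $Q$ and $Q'$ have densities of the form $U_1(y_u)U_2(y_v)$ with respect to $\bar Q$. Applying (i) to $\bar Q(U_1UU_2)$ and $\bar Q(U_1U_2)$ compares each of them with $\bar Q$. In the boundary cases $U_1$ or $U_2$ is constant.

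(iii) By Cauchy--Schwarz we may sum over the $j$ of one parity. Let ${\cal G}_j$ be generated by the path up to time $j+1$. By (i), $|Q(\xi_i|{\cal G}_j)-Q\xi_i|\le C\rho^{i-j}s_i$ for $i\ge j+2$, and $Q(e^{|\xi_j|/s_j}|{\cal G}_{j-2})\le C$. The martingale increment of the sum from ${\cal G}_{j-2}$ to ${\cal G}_j$ is therefore bounded by $|\xi_j|+C\tilde s_j$, where $\tilde s_j=\sum_{i\ge j}\rho^{i-j}s_i$. So its conditional Laplace transform is at most $\exp(C\lambda^2\tilde s_j^2)$. Finally, $\sum\tilde s_j^2\le C\sum s_j^2$. \fin

Next we measure how hard it is to follow $W$ near block $j$. Let $H_j=1+\lceil{\rm osc}_{[j-2,j+3]}W\rceil$. Let $\zeta_j$ be the probability that a Brownian motion started from $W_{j-2}$ at time $j-2$ stays within $c_0/2$ of $W$ until time $j+3$. Put $\kappa_j=H_j-\log\zeta_j$. Then
\begin{equation}\label{tail}
P\{\kappa_j>t\}\le Ce^{-\sqrt t/C}.
\end{equation}
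Indeed, the increment path has $1/4$-H\"older norm at most $A$, except with probability $Ce^{-A^2/C}$. Such paths are covered by $e^{CA^4}$ sets of diameter $c_0/2$. Any of these sets that meets $\{\zeta_j\le e^{-t}\}$ has probability at most $e^{-t}$. Now take $CA^4=t/2$.

For fixed $0<a<a'$, Fubini's theorem and a covering argument show that $\nu(B(Z_0,a'))/\nu(B(Z_0,a))$ has expectation bounded independently of $\nu$. We add to $\kappa_0$ the logarithm of this ratio, for $a=c_0$ and $a'=C_0$. This preserves (\ref{tail}). The other $\kappa_j$ depend only on the increments of $W$.

A linear Cameron--Martin shift gives the following {\it steering bound}, in either direction of time. On any block inside $[j-2,j+3]$, a Brownian motion that starts within $2c_0$ of $W$ stays within $3c_0$ of $W$ and ends within $c_0$ of it, with probability at least $e^{-C\kappa_j}$.

We also note that a positive log-concave function $M$ on $[1/2,1]$ satisfies
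\begin{equation}\label{conc}
1-\frac{M(1-\epsilon)}{M(1)}\le\log\frac{M(1)}{M(1-\epsilon)}\le2\epsilon\log\frac{M(1)}{M(1/2)},\qquad0<\epsilon\le\tfrac12 .
\end{equation}
Write $s\star\K=W+s(\K-W)$ for the dilation of a constraint about $W$. Let $E_{j,x}$ refer to Brownian motion started from $x$ at time $j$.

\head{Lemma 3:} {\em
\begin{enumerate}[(i)]
\item Let $Q$ be flat, or $Q=Q_r$ in case (a). If $U\ge0$ depends on block $j$, then $QU\le e^{C\kappa_j}\sup_xE_{j,x}U$. For $Q=Q_r$ and $j=0$, the supremum may be replaced by the $\nu$-average over $B(W_0,C_0)$.
\item If $Q$ is flat, then $Q\{y\notin(1-\epsilon)\star\K_j\}\le C\epsilon\kappa_j$.
\item Let $Q,Q'$ be flat on the same interval, with $(1-\epsilon_i)\star\K_i\subset\K_i'$ and $(1-\epsilon_i)\star\K_i'\subset\K_i$, where $\epsilon_i\in[0,1]$. Let $\xi$ depend on block $j$ and have $L^4$ norm at most $s$ under all flat measures. Then
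\begin{equation}\label{pert}
|Q\xi-Q'\xi|\le Cs\sum_i\rho^{|i-j|}\epsilon_i\kappa_i+6\max\tilde Q(|\xi|;\K_i\triangle\K_i').
\end{equation}
The maximum is over $|i-j|\le1$ and over the flat $\tilde Q$ whose constraint on each block $l$ is $\K_l$, $\K'_l$ or $\K_l\cap\K_l'$. It is at most $Cs\max_{|i-j|\le1}(\epsilon_i\kappa_i)^{3/4}$.
\end{enumerate}}

\head{Proof:} For (i) and (ii), Lemma 2(ii) lets us replace $Q$, at the cost of a constant factor, by the flat measure on the part of its interval inside $[j-1,j+2]$. When $Q=Q_r$ and $j=0$ we keep $\gamma=\nu$. The steering bound shows that the normalizing constant is at least $e^{-C\kappa_j}$ times the $\gamma$-mass of the initial ball of radius $c_0$. This gives (i).

For (ii), let $M(s)$ be the normalizing constant when $\K_j$ is replaced by $s\star\K_j$. It is log-concave, by Pr\'ekopa's theorem on finite grids and a monotone limit. Also $M(1)\le C$ and $M(1/2)\ge e^{-C\kappa_j}$. Apply (\ref{conc}); the case $\epsilon>1/2$ is trivial.

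For (iii), change one block at a time, passing through $\K_i\cap\K_i'$. Each step compares some $\tilde Q$ with $\tilde Q(\cdot|A^c)$, where $A=\K_i\triangle\K'_i$. By (ii), $\tilde Q(A)\le C\epsilon_i\kappa_i$. The two means differ by $\tilde Q(A)[\tilde Q(\xi|A)-\tilde Q(\xi|A^c)]$. If $|i-j|\ge2$, the bracket is $O(s\rho^{|i-j|})$ by Lemma 2(i). In the remaining six steps the difference is at most $\tilde Q(|\xi|;A)+s\tilde Q(A)$. The last assertion is H\"older's inequality. \fin

To lighten the notation, $\Gamma$ will stand for a variable $\ge1$, determined by $W$ and not depending on $r$, which may change from one occurrence to the next. Each of its moments is bounded uniformly in $\delta$, in the block or window to which it refers, and in the parameter $m$ below. The $\kappa_j$ are of this type, and so are products and averages of such variables. For each $\epsilon>0$, the maximum of $O(T)$ of them is at most $\delta^{-\epsilon}$ with probability tending to one.

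\subsect{3.2 Smooth integrands: proof of Proposition 1}

In this subsection constants may depend on $f$. We fix a large integer $m$, let $\delta\to0$, and only then let $m\to\infty$.

\step{Step 1: reduction to areas.} Put $w=y-Z$, $F_j=f(j,Z_j)$ and $D_j=\nabla_xf(j,Z_j)$. Then $F_j=O(\delta)$, $D_j=O(\delta^2)$ and $|D_{j+1}-D_j|\le o(\delta^2)\Gamma$. On block $j$, the remainder $R_j(t,x)=f(t,x)-F_j-D_j(x-Z_j)$ is bounded by $o(\delta^2)(1+|x-Z_j|^2)$. For an antisymmetric matrix $\Omega$ let
$$\A_j(\Omega)=\int_j^{j+1}\!\Omega(y-Z_j)\cdot dy-\int_j^{j+1}\!\Omega(Z-Z_j)\cdot dZ-\Omega(Z_{j+1}-Z_j)\cdot w_{j+1}.$$
This is the integral of $\Omega x\cdot dx$ around the loop formed by $y$, by $Z$ run backwards, and by two segments. It changes sign when both paths are reversed in time.

Let $\Omega_j$ be the antisymmetric part of $D_j$, and apply It\^o's formula to the symmetric part. On the ball, block $j$ contributes to $I_f(y)-I_f(Z)$ the amount
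$$\A_j(\Omega_j)+\Theta_{j+1}-\Theta_j+\int_j^{j+1}R_j(t,y_t)\cdot dy_t,$$
up to an error $o(\delta^2)\Gamma$. Here $\Theta_j=F_j\cdot w_j+\frac12D_jw_j\cdot w_j=O(\delta)$, and these terms telescope.

Divide $[0,T]$ into {\it windows} $[u,v]$ with integer lengths between $m$ and $2m$. In each window put
$$A=T\sum_{j=u+1}^{v-2}\A_j(\Omega_u),$$
and let $\A=T^{-1}\sum A$, the sum being over windows. Thus we have replaced $\Omega_j$ by $\Omega_u$ inside the windows, and by $0$ on at most $2T/m$ blocks. Consequently, on the ball,
\begin{equation}\label{red}
|I_f(y)-I_f(Z)-\A-N|\le V_1 ,
\end{equation}
where $N$ is a stochastic integral in $y$. After cutting off its integrand away from the ball, its quadratic variation is at most $V_2/T$. The variables $V_1,V_2$ depend only on $Z$ and have expectation at most $C/m+o(1)$.

\step{Step 2: freezing the coefficients in a window.} Let $\Sigma=\sigma(u,Z_u)$. Let $y$ solve $dy=\sigma(t,y)\,d\beta$ from time $u$, with $\beta$ a Brownian motion. Put $\tilde y_t=y_u+\Sigma(\beta_t-\beta_u)$. Call $y$ {\it regular} if, in the window and until $|y-Z_u|$ first reaches $\log^4T$,
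$$|y_t-\tilde y_t|\le\delta^{1/2},\qquad\Big|\int_u^t(y-Z_u)\otimes dy-\int_u^t(\tilde y-Z_u)\otimes d\tilde y\Big|\le\delta^{1/4}.$$
Both differences are stochastic integrals. The first has integrand $O(\delta\log^4T)$. The second has integrand $O(\delta^{1/2})$ as long as the first bound holds. By the exponential martingale inequality, $y$ is regular except with probability $\exp(-\delta^{-1/4})$. In particular, with probability tending to one, $Z$ is regular and has oscillation at most $\log^3T$ in every window. We work on that event.

Let $r'$ be the multiple of $1/m$ nearest to $r$, and put
$$S_\pm=\{w:|\Lambda(u,Z_u)\Sigma w|\le r'\pm1/m\}.$$
The process $\hat y=W_u+\Sigma^{-1}(\tilde y-Z_u)$ is a Brownian motion. Let ${\cal B}$ be the event that $y$ obeys the constraints of $B(Z,r)$ in the window. For regular $y$, (\ref{sand}) and the uniform continuity of $\Lambda$ give
$$\hat y-W\in S_-\mbox{ on }[u,v]\ \Longrightarrow\ {\cal B}\ \Longrightarrow\ \hat y-W\in S_+\mbox{ on }[u,v].$$
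For regular $y$ in ${\cal B}$ we also have $|A-\hat A|\le1$. Here $\hat A$ is the loop integral for the pair $(\hat y,W)$ over $[u+1,v-1]$, with the bounded matrix $T\Sigma'\Omega_u\Sigma$.

Let $\hat Q_\pm$ be the flat measures on $[u+1,v-1]$ with sections $S_\pm$, and let $n_\pm$ be their normalizing constants. By steering, the tube with section $S_+/2$ has mass at least $e^{-m\Gamma}$. So (\ref{conc}), with $\epsilon=O(1/m)$, gives $n_+\le e^\Gamma n_-$.

On the tube, the part of $\hat A$ from block $j$ is a stochastic integral with integrand $O(H_j)$, plus a term bounded by $\Gamma$. The exponential martingale therefore gives $\hat Q_+e^{|\hat A|}\le e^{m\Gamma}$, and likewise $E(e^{2|A|};{\cal B})\le e^{m\Gamma}$. By Lemma 3(i) and Jensen's inequality, the parts satisfy the hypothesis of Lemma 2(iii) with $s_j$ of type $\Gamma$. Hence, for $\lambda=\pm m^{-1/2}$,
\begin{equation}\label{win}
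\log\hat Q_+e^{\lambda\hat A}\le\lambda\hat Q_+\hat A+\Gamma .
\end{equation}
Indeed, if $\max s_j\le\sqrt m/C$ this is Lemma 2(iii). Otherwise $m\le C^4m^{-1}\sum s_j^4$, which is of type $\Gamma$, and the crude bound $e^{m\Gamma}$ suffices.

Call $y_t$ {\it central} if $|\sigma(t,Z_t)^{-1}(y_t-Z_t)|\le2c_0$. With $Z$ fixed, define
$$M^+=\sup_{y_u}E(e^{\lambda A};{\cal B}),\qquad M^-=\inf_{y_u\ {\rm central}}P\{{\cal B},\ y_v\mbox{ central}\}.$$
We claim that
\begin{equation}\label{Mpm}
M^+\le Cn_+\hat Q_+e^{\lambda\hat A}+e^{-\delta^{-1/5}},\qquad M^-\ge e^{-\Gamma}n_--e^{-\delta^{-1/4}}.
\end{equation}
We may assume that all the $\Gamma$ involved are at most $\delta^{-1/10}$. For the first bound, drop the constraints on the two end blocks and use that $\hat y_{u+1}$ has bounded density. Irregular paths are handled by Cauchy--Schwarz.

For the second, consider the event that the path is within $c_0$ of $W$ at time $u+1$, and the same event at time $v-1$. Each has $\hat Q_-$-probability at least $e^{-\Gamma}$, by Lemma 2(ii) and steering. So does their intersection, by Lemma 2(i). From such a point the last block is crossed by steering. For the first block, let $x$ and $z$ be within $2c_0$ of $W_u$ and $W_{u+1}$. Integrating Lemma 1 and steering in both directions gives
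$$\pi_u(x,z)\ge\frac{\int\pi_u(x,z')\,dz'\int\pi_u(x',z)\,dx'}{C\iint\pi_u}\ge e^{-\Gamma}.$$
This proves (\ref{Mpm}). Both main terms there are at least $e^{-m\Gamma}$, so the error terms are negligible. Together with (\ref{win}), we get
$$\log(M^+/M^-)\le\lambda\hat Q_+\hat A+\Gamma,\qquad M^-\ge e^{-m\Gamma}.$$

\step{Step 3: summing over windows.} Use the Markov property at the ends of the windows, and the bound on ratios of $\nu$-masses at time $0$. For both signs of $\lambda$,
$$\sup_r\log Q_re^{\lambda T\A}\le\sum\Gamma+\max_{r'}\Big|\sum\hat Q_+\hat A\Big| .$$
Given $W$ up to time $u$, the variable $\hat Q_+\hat A$ depends only on the increments of $W$ on $[u+1,v-1]$, and it changes sign under time reversal. Its conditional mean is therefore zero. So the last sum is a martingale, with $L^2$ norm $O(\sqrt{mT})$. There are $O(m)$ values of $r'$, so the right-hand side has expectation at most $CT/m+o(T)$.

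In the same way, $\mu(B(Z,r))\ge\nu\{y_0\mbox{ central}\}\prod M^-$. The first factor exceeds $\delta^{d+1}$ with probability tending to one, by tightness and a covering argument. On that event $-\log\mu(B(Z,r))$ is bounded by a variable with expectation at most $CT$. Conversely, one step of the diffusion is close in law to a nondegenerate Gaussian step. It thus ends in a prescribed section with probability at most $1-1/C$, and $\mu(B(Z,r))\le e^{-T/C}$. This proves {\bf (SB)}.

Finally, the exponential martingale gives $Q_re^{T\sqrt m|N|}\le2e^{TmV_2/2}/\mu(B(Z,r))$. By Jensen's inequality,
$$\log Q_re^{2\theta|\A|}\le\frac{2\theta\sqrt m}{T}\log Q_re^{T|\A|/\sqrt m},\qquad
\log Q_re^{2\theta|N|}\le\frac{2\theta}{T\sqrt m}\log Q_re^{T\sqrt m|N|}.$$
With probability tending to one, both are bounded, uniformly in $r$, by variables with expectation at most $C\theta/\sqrt m+o(1)$. Use (\ref{red}) and Cauchy--Schwarz, and let $m\to\infty$. \fin

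\subsect{3.3 Measurable integrands: proof of Proposition 2}

Here $Z=W$, with filtration $({\cal W}_t)$, and constants do not depend on $f$.

\step{Step 1: decomposition into cells.} For $\alpha=(j,c)$ with $c\in{\mathbb Z}^d$, let $f_\alpha$ be the restriction of the rescaled field to $[j,j+1)\times(c+[0,1)^d)$. Let $a_\alpha$ be its $L^q$ norm and $\xi_\alpha=\int f_\alpha(t,y_t)\cdot dy_t$. By scaling, $(\sum a_\alpha^q)^{1/q}=\delta^{1-(d+2)/q}\|f\|_q$.

Since $q>d+2$, H\"older's inequality gives $E_{t,x}\int|f_\alpha|^2ds\le Ca_\alpha^2$ for all $(t,x)$. Khasminskii's lemma says that, for $g\ge0$, the bound $\sup E_{t,x}\int g\le1/2$ implies $\sup E_{t,x}\exp\int g\le2$. Hence $\int|f_\alpha|^2dt/(Ca_\alpha^2)$ has a bounded exponential moment. By the exponential martingale, so does $|\xi_\alpha|/(Ca_\alpha)$.

Let $\chi_\alpha$ be the indicator of $\{|W_j-c|\le(1+C_0+\sqrt d)H_j\}$. If $\chi_\alpha=0$, no tube meets the cell and $\xi_\alpha=0$. Put $s_\alpha=Ca_\alpha\kappa_j\chi_\alpha$. For $Q$ flat or $Q=Q_r$, Lemma 3(i) and Jensen's inequality give
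\begin{equation}\label{orl}
Qe^{|\xi_\alpha|/s_\alpha}\le2,\qquad Q\int|f_\alpha(t,y_t)|^2dt\le s_\alpha^2 .
\end{equation}

Define
$$\omega(x)=\prod_{i=1}^d(1+|x_i|)^{-2},\quad A_j(x)=\sum_ca_{j,c}\,\omega(x-c),\quad e_j=(1+j)^{-\frac d{2q}}\Big(\sum_ca_{j,c}^q\Big)^{1/q}.$$
The $L^q$ and supremum norms of $A_j$ are at most $C(\sum_ca_{j,c}^q)^{1/q}$. For $j\ge1$ the density of $W_j$ is at most $Cj^{-d/2}$. Hence $\|A_j(W_j)\|_{L^q}\le Ce_j$ and, since $q>2$,
\begin{equation}\label{ej}
\Big\|\Gamma\sum_ca_{j,c}\chi_{j,c}\Big\|_{L^2}\le Ce_j .
\end{equation}
Two applications of H\"older's inequality in $j$, in which the powers of $\delta$ and $T$ cancel, give
\begin{equation}\label{sums}
\sum_{j<T}e_j^2\le C\|f\|_q^2,\qquad\delta\sum_{j<T}e_j\le\sum_{j<T}\frac{e_j}{\sqrt{1+j}}\le C\|f\|_q .
\end{equation}

With $s_j=\sum_cs_{j,c}$ we thus have $E\sum s_j^2\le C\|f\|_q^2$. Also $\max s_j\to0$ in probability, because $s_j\le\Gamma\delta^{1-(d+2)/q}\|f\|_q$. In view of (\ref{orl}) and Lemma 2(iii), the first part of the proposition reduces to the following statement.
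\begin{quote}
With probability tending to one, $\sup_r|\sum_\alpha Q_r\xi_\alpha|$ is bounded by a variable with expectation at most $C\|f\|_q$.
\end{quote}
Let $J=\lceil\log^2T\rceil$. The blocks within $J+3$ of the ends of $[0,T]$ contribute at most $CJ\max e_j\le C\|f\|_q$ in expectation. We omit them from now on. All the variables $\Gamma$ below then depend only on the increments of $W$, and not on $c$.

\step{Step 2: a cancellation lemma.} The next lemma is a discrete version of the forward and backward martingale argument of Lyons and Zheng (1988) and F\"ollmer et al.\ (1995).

\head{Lemma 4:} {\em Let $1\le m\le J$. Suppose that $V_\alpha$ depends on $W$ only on $[j-m,j+1+m]$, that $|V_\alpha|\le\Gamma a_\alpha\chi_\alpha$ for $W$ and all its translates, and that $E\int V_\alpha(W+x)\,dx=0$. Then $\|\sum_\alpha V_\alpha\|_{L^2}\le Cm^C\|f\|_q$.}

\head{Proof:} Put $l=j-m$ and $u_\alpha(x)=EV_\alpha(W-W_l+x)$, so that $E(V_\alpha|{\cal W}_l)=u_\alpha(W_l)$. Then $\int u_\alpha=0$ and $|u_\alpha(x)|\le Cm^Ca_\alpha\omega(x-c)^2$.

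It follows that $u_\alpha={\rm div}\,G_\alpha$ for a field with $|G_\alpha(x)|\le Cm^Ca_\alpha\omega(x-c)$. To see this take $c=0$, $u_0=u_\alpha$ and $u_i=\one_{[0,1]}(x_i)\int u_{i-1}\,dx_i$, so that $u_d=0$. The function $u_{i-1}-u_i$ has integral zero in $x_i$. Its primitive in $x_i$ that vanishes at $\pm\infty$ is the $i$-th component of $G_\alpha$.

Let $V_j$ and $G_j$ be the sums over $c$, and put
$$N_j=G_j(W_l)\cdot(W_l-W_{l-1}),\qquad N_j'=G_j(W_l)\cdot(W_l-W_0)/l .$$
Since $(1+j)/l\le m+2$, the argument for (\ref{ej}) bounds the $L^2$ norms of $V_j$ and $N_j$ by $Cm^Ce_j$, and that of $N'_j$ by $Cm^Ce_j/\sqrt{1+j}$.

Gaussian integration by parts gives $E(V_j-N_j|{\cal W}_{l-1})=0$. So the variables $V_j-N_j$ are orthogonal when their indices differ by at least $2m+2$. Next, $N'_j$ is the conditional expectation of $N_j$ given $W_0$ and $(W_t)_{t\ge l}$. So the variables $N_j-N_j'$ are pairwise orthogonal. Bound $\sum N'_j$ by the triangle inequality and apply (\ref{sums}). \fin

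\step{Step 3: tubes whose shape does not depend on the position.} Let $Q^m_{\alpha,r}$ be the flat measure on $[j-m,j+1+m]$ with sections $\{w:|\Lambda(t,c)w|\le r\}$. We show that $F(r)=\sum_\alpha Q^J_{\alpha,r}\xi_\alpha$ satisfies
\begin{equation}\label{frozen}
E\sup_r|F(r)|\le C\|f\|_q .
\end{equation}
Translating $W$ by $x$ translates $Q^m_{\alpha,r}$ by $x$. So the stochastic Fubini theorem gives
$$\int(Q^m_{\alpha,r}\xi_\alpha)(W+x)\,dx=Q^m_{\alpha,r}\int\bar f_\alpha(t)\cdot dy_t,\qquad\bar f_\alpha(t)=\int f_\alpha(t,x)\,dx .$$
This holds first for bounded $f_\alpha$, and then in general by (\ref{orl}). The right-hand side is an odd function of the increments of $W$, so its mean is zero.

Put $V^m_\alpha(r)=Q^m_{\alpha,r}\xi_\alpha-Q^{m-1}_{\alpha,r}\xi_\alpha$, omitting the second term if $m=1$. Lemma 2(ii) gives $|V^m_\alpha(r)|\le C\rho^ms_\alpha$. Lemma 3(iii) gives $|V^m_\alpha(r)-V^m_\alpha(r')|\le\Gamma s_\alpha|r-r'|^{3/4}$. Interpolating,
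$$|V^m_\alpha(r)-V^m_\alpha(r')|\le\rho^{m/9}|r-r'|^{2/3}\,\Gamma a_\alpha\chi_\alpha .$$
Apply Lemma 4 and sum over $m\le J$. We obtain
$$\|F(1)\|_{L^2}\le C\|f\|_q,\qquad\|F(r)-F(r')\|_{L^2}\le C|r-r'|^{2/3}\|f\|_q .$$
Since $F$ is continuous and $2/3>1/2$, dyadic chaining gives (\ref{frozen}).

\step{Step 4: the error made in fixing the shape.} It remains to bound
$$\sup_r\sum_\alpha|Q_r\xi_\alpha-Q^J_{\alpha,r}\xi_\alpha| .$$
By (\ref{tail}) we may assume that all $\kappa_i\le\log^3T$. Only cells with $\chi_\alpha=1$ matter.

First replace $Q_r$ by the flat measure on $[j-J,j+1+J]$ with the same sections. By Lemma 2(ii) this costs $C\rho^Js_\alpha\le\delta s_\alpha$. Then apply (\ref{pert}). By (\ref{sand}) and the Lipschitz property of $\Lambda$, we can take $\epsilon_i\le C\delta(H_j+\sup_{[i,i+1]}|W-W_j|)$. The first term of (\ref{pert}) is then at most $\delta\Gamma a_\alpha\chi_\alpha$. By (\ref{ej}) and (\ref{sums}), these costs add up to at most $C\|f\|_q$ in expectation.

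For the second term, H\"older's inequality gives only a factor $\delta^{3/4}$, whereas we need $\delta$. Put
$$\|w\|_\alpha=\sup_{t\in[j-2,j+3]}|\Lambda(t,c)w_t| ,$$
and let $r'$ be the multiple of $\delta$ nearest to $r$. On $[j-2,j+3]$ the sections of both tubes lie between the ellipsoids $\{|\Lambda(t,c)w|\le r'\pm C_1\delta H_j\}$, for a constant $C_1$. Let $\bar Q$ be the flat measure on this interval for the larger ellipsoids, and define
$${\cal S}=\{y:\|y-W\|_\alpha>r'-C_1\delta H_j\},\qquad\Delta_\alpha(r')=\bar Q(|\xi_\alpha|;{\cal S})\,\one_{\{H_j\le\log^3T\}} .$$
By Lemma 3(ii), $\bar Q({\cal S})\le C\delta H_j\sum_{|i-j|\le2}\kappa_i$. This has two consequences. First, $\Delta_\alpha(r')\le\delta^{3/4}\Gamma a_\alpha\chi_\alpha$ always. Second, on our event $\bar Q({\cal S})\le1/2$, so each tube appearing in (\ref{pert}) has $\bar Q$-probability at least $1/2$. As $\K_i\triangle\K_i'\subset{\cal S}$ for $|i-j|\le1$, Lemma 2(ii) bounds the second term of (\ref{pert}) by $C\Delta_\alpha(r')$.

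In Step 5 we prove that
\begin{equation}\label{ann}
E(\Delta_\alpha(r')|{\cal W}_{j-3})\le C\delta a_\alpha\,\omega(W_{j-3}-c).
\end{equation}
The right-hand side does not depend on $r'$, and by (\ref{sums}) its sum over $\alpha$ has expectation at most $C\|f\|_q$. After subtracting these conditional means, the variables $\sum_c\Delta_{j,c}(r')$ are orthogonal when their indices $j$ differ by at least six. Their sum thus has $L^2$ norm at most $C\delta^{3/4}\|f\|_q$. There are $O(1/\delta)$ values of $r'$, so the maximum over $r'$ has $L^2$ norm at most $C\delta^{1/4}\|f\|_q$. Together with (\ref{frozen}), this proves the statement of Step 1.

\step{Step 5: proof of (\ref{ann}).} We exchange the roles of the two paths, fixing $y$ and using convexity in the center. Let ${\bf W}$ be Wiener measure on $[j-2,j+3]$ started from Lebesgue measure. For a fixed $\bar r\in[1/2,2K]$ and $s\in[1/2,1]$, put
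$${\cal N}(x)={\bf W}\{y:\|y-x\|_\alpha\le\bar r\},\qquad M_y(s)=\int_{\|y-x\|_\alpha\le s\bar r}\frac{{\bf W}(dx)}{{\cal N}(x)} .$$

The function $M_y$ is log-concave. To see this, define ${\cal N}_n$ by imposing the constraint on a finite grid only. The grid values have density proportional to $e^{-{\cal E}(x,x)}$, with ${\cal E}$ a symmetric bilinear form. Then ${\cal N}_n(x)e^{{\cal E}(x,x)}$ is proportional to the integral of $e^{-2{\cal E}(x,w)-{\cal E}(w,w)}$ over a fixed set of $w$, so it is log-convex in $x$. Thus ${\bf W}/{\cal N}_n$ is a log-concave measure. Apply Pr\'ekopa's theorem and let ${\cal N}_n\downarrow{\cal N}$.

Put $\tau(y)=\log(M_y(1)/M_y(1/2))$, which depends only on the increments of $y$. If $y$ is a Brownian path, Fubini's theorem gives $EM_y(1)=1$. Also $M_y(1/2)\ge e^{-C\kappa_j(y)}$, by steering and ${\cal N}\le C$. So $\tau(y)$ has a tail bound of the form (\ref{tail}). Let $\bar Q_x$ be the flat measure of radius $\bar r$ around $x$. Since ${\cal N}(x)\ge e^{-C\kappa_j(x)}$, we get $\bar Q_x\tau^2\le C\kappa_j(x)^4$. Moreover, integrating first in $x$ and using (\ref{conc}), we have for every $U(y)\ge0$
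\begin{equation}\label{swap}
\int\bar Q_x\big(U;\|y-x\|_\alpha>(1-\epsilon)\bar r\big)\,{\bf W}(dx)\le2\epsilon\int\bar Q_x(U\tau)\,{\bf W}(dx).
\end{equation}

Now fix an integer $l\le\log^3T$. On $\{H_j=l\}$ the radius $\bar r=r'+C_1\delta l$ is fixed, the relative width of ${\cal S}$ is $\epsilon=O(\delta l)$, and the paths in the tube have oscillation at least $l-2-2C_0$. Apply (\ref{swap}) with $U=|\xi_\alpha|\one_{\{{\rm osc}\,y\ge l-2-2C_0\}}$, followed by Cauchy--Schwarz and (\ref{orl}):
\begin{align*}
\int_{H_j=l}\Delta_\alpha(r')\,d{\bf W}&\le C\delta la_\alpha\int_{H_j\ge l-C}\kappa_j^3\chi_\alpha\,d{\bf W}\\
&\le C\delta la_\alpha E(\kappa_j^3H_j^d;H_j\ge l-C)\le C\delta a_\alpha e^{-l^2/C}.
\end{align*}
On $\{H_j=l,\ \chi_\alpha=1\}$, the conditional law of the path given ${\cal W}_{j-3}$ has ${\bf W}$-density
$$\phi_1(x_{j-2}-W_{j-3})\le Cl^{2d}\omega(W_{j-3}-c).$$
Summing over $l$ gives (\ref{ann}).

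\step{Step 6: the initial value.} By Lemma 3(i), $Q_r|g(y_0)-g(Z_0)|$ is at most $e^{C\kappa_0}$ times the $\nu$-average of $|g-g(Z_0)|$ over a ball around $Z_0$. In the original units this ball has radius $C_0\delta$. The average tends to zero a.s., by the Lebesgue--Besicovitch theorem in $\R^d$, and $\kappa_0$ is bounded in probability. \fin

\begin{center}{\sc References}\end{center}
\begin{list}{}{\leftmargin .5cm\itemindent -.5cm\itemsep 0pt}

\item Ba\'{\i}llo, A. and Cuevas, A. (2008). Supervised functional classification: A theoretical remark and some comparisons. arXiv:0806.2831.

\item Ba\'{\i}llo, A., Cuevas, A. and Cuesta-Albertos, J.A. (2011). Supervised classification for a family of Gaussian functional models. Scandinavian Journal of Statistics 38, 480--498.

\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366--389.

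\item Cadre, B. (2013). Supervised classification of diffusion paths. Mathematical Methods of Statistics 22, 213--225.

\item C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. ESAIM: Probability and Statistics 10, 340--355.

\item Denis, C., Dion-Blanc, C., Ella-Mintsa, E. and Tran, V.C. (2024). Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. Scandinavian Journal of Statistics 51. arXiv:2212.10259.

\item Dereich, S. and Lifshits, M.A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. The Annals of Probability 33, 1397--1421.

\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). A Probabilistic Theory of Pattern Recognition. Springer.

\item F\"ollmer, H., Protter, P. and Shiryaev, A.N. (1995). Quadratic covariation and an extension of It\^o's formula. Bernoulli 1, 149--169.

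\item Friz, P., Lyons, T. and Stroock, D. (2006). L\'evy's area under conditioning. Annales de l'Institut Henri Poincar\'e (B) 42, 89--101.

\item Gy\"orfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

\item Hanneke, S., Kontorovich, A., Sabato, S. and Weiss, R. (2021). Universal Bayes consistency in metric spaces. The Annals of Statistics 49, 2129--2150.

\item Ikeda, N. and Watanabe, S. (1989). Stochastic Differential Equations and Diffusion Processes. Second edition. North-Holland.

\item Liptser, R.S. and Shiryaev, A.N. (2001). Statistics of Random Processes I. Second edition. Springer.

\item Lyons, T.J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Ast\'erisque 157--158, 249--271.

\item Pestov, V.G. (2026). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

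\item Polyak, B.T. (2001). Convexity of nonlinear image of a small ball with applications to optimization. Set-Valued Analysis 9, 159--168.

\item Preiss, D., Riss, E. and Ti\v{s}er, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. Journal of the European Mathematical Society 23, 2439--2466.

\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34, 335--343.

\item Stone, C.J. (1977). Consistent nonparametric regression. The Annals of Statistics 5, 595--645.

\item Stroock, D.W. and Varadhan, S.R.S. (1972). On the support of diffusion processes with applications to the strong maximum principle. Proceedings of the Sixth Berkeley Symposium, Vol.\ III, 333--359.

\item Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.

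\end{list}

\end{document}
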